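# TNP: A Truthful, Constant-Competitive Scheme for Task Assignment with Any Number of Tasks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server picks one of $K$ tasks and hires a team of capacity-limited clients for it. Each client privately knows its cost for every task, so a false report can change both its pay and the task that is picked. Existing prior-free profit guarantees for such multi-parameter problems either need a market that is large compared with $\log K$ or lose a logarithmic factor. We give a Truthful Nash-Product (TNP) scheme with neither restriction. With equal capacities, it earns in expectation at least $1/15$ of the utility of a fully informed server that chooses the best task and piece rate, for any number of clients and tasks. The fraction can be raised toward $1/e$ as individual clients become small, uniformly in $K$. No truthful scheme exceeds $1-1/e$ in that limit, so sublinear regret is impossible. When capacities differ by a factor $\Lambda$, the optimal competitive ratio is $\Theta(1+\log\Lambda)$. The same mechanism is 15-competitive with the best uniform price in every downward-closed multi-parameter environment, including combinatorial auctions with arbitrary valuations.**

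***Index Terms*—Task assignment, incentive mechanism, prior-free mechanism design, multi-parameter agents**

## I. Introduction

A crowdsourcing platform often has to decide which job to launch before it knows what the job will cost. A sensing campaign, for example, may be cheap for workers who live in the target area and expensive for everyone else. The platform must ask the workers, and each worker has a stake in the decision. By overstating its cost for one job, a worker can steer the whole crowd toward another that pays it better.

**Related work.** Two questions meet in this problem. The first is how to choose tasks and rewards together. Yang *et al.* [2] share a prize in proportion to effort and solve the resulting Stackelberg game. Ji *et al.* [1] add the choice of a task. Their OIC scheme learns context-dependent qualities by linear bandit methods [3], and it aims at sublinear regret against an oracle that picks the best task and prize. Its clients choose effort strategically, but their reported costs and quality estimates are taken at face value.

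The second question is how to earn profit from private information without a prior. This is well understood when each agent holds a single private number. Goldberg *et al.* [4] introduced competitive auctions for a digital good, where the optimal ratio is about $2.42$ [4], [5]. Constant ratios are also known for choosing among disjoint markets [6] and for downward-closed permutation environments [7]. Recent work treats event curation in large markets [8] and budget-feasible procurement with welfare and utility objectives [9].

Much less is known when each agent has a separate value for every outcome. Random sampling [10] is nearly optimal when the market is large compared with the logarithm of the number of offers, which here is at least $\log K$. Differential privacy [11] needs a similar condition and gives approximate truthfulness. Methods based on welfare maximization need no such condition, but they lose logarithmic factors, both for revenue in combinatorial auctions [12] and for combinatorial cost sharing [13].

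However, tasks described by many features are exponentially numerous, while teams may be of moderate size. To our knowledge, no constant-factor guarantee was known in this regime. Roberts' theorem [14] indicates the difficulty: on unrestricted domains, deterministic truthful rules essentially maximize a weighted sum of values. A few clients with large values can then force a task on which the server earns little.

In this paper, we obtain a constant factor by maximizing a *product* of the clients' margins. A client pays for its influence on the choice of task through a reduced workload, and it pays a separate fee to join the team. Reducing allocations to make product maximization truthful is the idea of the partial allocation mechanism of Cole *et al.* [15], which uses no money. Random posted prices are standard in robust pricing [16], and our way of agreeing on a price follows consensus estimation [17] and cross-checking [7]. The new step is to combine partial allocation with a random fee, which makes expected revenue equal to a maximum over all outcomes.

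Our contributions are the following. (i) We give a truthful rule with an exact revenue formula. For any given prices, it collects $1/e$ of what those prices would collect on the best task. (ii) We remove the need to know the prices and obtain a 15-competitive scheme, which extends to all downward-closed environments and to unknown qualities. (iii) We prove that a loss of $e/(e-1)$ is unavoidable even with very large teams, and even against the oracle of [1]. (iv) We determine the optimal ratio for unequal capacities up to a constant.

Section II gives the model. Section III presents the scheme and its guarantees, Section IV gives the lower bounds, and Section V concludes. Full proofs are in the appendices.

## II. Model and Problem Formulation

### A. Task Assignment Model

There are $N\ge2$ clients and $K$ tasks. As in [1], client $i$ has a unit resource cost $c_i$ and a quality $q_i^k$ on task $k$, and resource $r_i$ produces service $y_i=q_i^kr_i$. One unit of service therefore costs $a_i^k=c_i/q_i^k$.

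We let $(a_i^1,\dots,a_i^K)$ be an arbitrary positive vector known only to client $i$. Client $i$ can supply at most $\bar y_i^k\in(0,\infty)$ units on task $k$. Capacities are public, and $\Lambda$ is the ratio of the largest to the smallest. A round has three steps:

1. Each client reports its cost vector.
2. The server selects one task $k$, workloads $y_i\in[0,\bar y_i^k]$ and payments $P_i$.
3. The clients deliver their workloads and are paid.

Capacities do not appear in [1]. They are what makes a team necessary: if they never bind, a second-price auction that hands the whole job to one client already attains the benchmark below.

### B. Utility Definitions

*1) Client's utility:* Client $i$ receives $u_i=P_i-a_i^ky_i$.

*2) Server's utility:* With $Y=\sum_iy_i$, the server receives
$$u_0=g_k(Y)-\sum_iP_i .$$
Each $g_k$ is known, continuous, nondecreasing and concave, with $g_k(0)=0$. The choice in [1] is $g_k(Y)=\gamma\log(1+Y)$.

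### C. Objective

**Definition 1 (Truthfulness).** *A scheme is* truthful *if, for every outcome of its coins and all reports of the others, honest reporting maximizes a client's utility and makes it nonnegative. It is* truthful in expectation *if this holds for expected utility.*

**Definition 2 (Benchmark).** *A* piece-rate plan *consists of a task $k$, a rate $\pi$ and workloads within capacity, such that $a_i^k\le\pi$ whenever $y_i>0$, and $y_i\le Y/2$ for all $i$. Its value is $g_k(Y)-\pi Y$. Let $\mathrm{OPT}$ be the supremum of these values.*

The condition $y_i\le Y/2$ excludes a monopolist. It corresponds to the usual requirement of two winners [4]. A scheme is *$\alpha$-competitive* if $\mathbb E[u_0]\ge\mathrm{OPT}/\alpha$ for all costs.

The oracle of [1] knows the costs, chooses a task and a prize $P$, and pays $P_i=Py_i/Y$. Let $U^*$ be the supremum of its utility over tasks, prizes and pure Nash equilibria of the capacity-constrained game. Our benchmark is at least as demanding.

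**Lemma 1.** *If capacities are equal, then $U^*\le\mathrm{OPT}$.*

The proof is in Appendix A.

## III. TNP: Truthful Nash-Product Task Assignment Scheme

We first turn hiring into selling. A *contract* $o=(k,n,y)$ offers up to $n\le N$ clients the workload $y$ on task $k$, each for the wage $g_k(ny)/n$. The *margin* of client $i$ is
$$v_i(o)=\frac{g_k(ny)}{n}-a_i^ky .$$
A pair $(o,S)$ is *feasible* if $|S|\le n$ and $y\le\bar y_i^k$ for all $i\in S$. Removing clients from $S$ preserves feasibility.

The server may give client $i\in S$ a fraction $z_i\in[0,1]$ of both the workload and the wage, and deduct a *fee* $f_i$. The client's utility is then $z_iv_i(o)-f_i$. Define
$$F=\max_{(o,S)\text{ feasible},\ |S|\ge2}\ |S|\min_{i\in S}v_i(o),\qquad h_i=\max_{(o,\{i\})\text{ feasible}}v_i(o),$$
with both quantities truncated below at $0$. Let $h$ be the second largest of the $h_i$.

**Lemma 2.** *The server's utility is at least the total fee. Moreover, $F\ge\mathrm{OPT}$ if capacities are equal, and $F\ge \mathrm{OPT}/(2(1+\ln\Lambda))$ in general.*

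The proof is in Appendix A. It remains to collect a constant fraction of $F$ in fees, which we split into two sub-problems.

**P1: Task selection with given prices.** Select a contract truthfully so that the fees are comparable to what the prices could collect on the best contract. (Section III-A)

**P2: Price selection without a prior.** Find a good price from the reports, in such a way that no hired client can affect it. (Section III-B)

### A. Task Selection with Given Prices

The logarithm of a nonpositive number is read as $-\infty$. The empty team has score $0$.

**Algorithm 1** Nash-product rule

1. **Input:** reported margins, base fees $w_i>0$, and a number $\xi\ge0$.
2. Set $f_i=e^{\xi}w_i$ and $W(o,S)=\sum_{j\in S}w_j\ln\big(v_j(o)/f_j\big)$.
3. Select a feasible pair $(o,S)$ that maximizes $W$.
4. For each $i\in S$, let $W_{-i}$ be the largest score of a feasible pair whose team omits $i$.
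5. Charge each $i\in S$ the fee $f_i$ and give it the fraction
$$z_i=\exp\Big(\frac{W(o,S\setminus\{i\})-W_{-i}}{w_i}\Big).$$

For example, take $w_i=f_i=1$, three clients, and two contracts with margins $(2,2,2)$ and $(0,0,6)$. The products are $8$ and $6$, so the first contract is selected, with fractions $(2/3,2/3,1)$. Client 3 has utility $1$. It could force the second contract by lying, but it would then receive the fraction $1/4$ and utility $1/2$.

**Theorem 1 (Revenue Identity).** *Algorithm 1 has the following properties.*

*(a) For every $\xi$, its fractions lie in $[0,1]$ and it is truthful.*

*(b) If $\xi$ is exponential with mean $1$, the expected total fee is exactly*
$$\max_{(o,S)\text{ feasible}}\ \sum_{i\in S}w_i\ln\frac{v_i(o)}{w_i}. \tag{1}$$

*(c) For any prices $p_i>0$, the choice $w_i=p_i/e$ in (b) gives an expected total fee of at least*
$$\frac1e\max\Big\{\sum_{i\in S}p_i:\ (o,S)\text{ feasible},\ v_i(o)\ge p_i\text{ for all }i\in S\Big\}.$$

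*Proof sketch:* A member's utility is an increasing function of the score, so the member wants what the rule maximizes. The optimal score decreases in $\xi$ at rate $\sum_{i\in S}w_i$, and integrating this rate gives (1). See Appendix B.

Formula (1) is monotone in every margin and in the set of tasks. Adding tasks, or clients with extreme preferences, can therefore never reduce the expected fees. This is why $K$ does not appear in our bounds.

### B. Price Selection without a Prior

For $p>0$, let $m(p)$ be the largest size of a team in a feasible pair whose members all have margin at least $p$. Let $m_{-i}(p)$ be the same quantity for teams that omit $i$. Then
$$m(p)-1\le m_{-i}(p)\le m(p). \tag{2}$$
One client can change the best task completely, but it changes these counts by at most one. We therefore choose the price from the counts and leave the task to Algorithm 1.

**Algorithm 2** TNP, with parameters $\delta\in(0,1]$ and $\beta\in[0,1]$

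1. With probability $\beta$, give a client with the largest $h_i$ its best contract in full for the fee $h$, and stop.
2. Draw independent uniform $\omega_1,\omega_2\in[0,1]$. A *candidate* is a pair $(p,\tau)$ with $\ln p\in\delta(\mathbb Z+\omega_1)$, $\ln\tau\in\delta(\mathbb Z+\omega_2)$ and $\tau>3$. Order candidates by decreasing $p\tau$, breaking ties by smaller $\tau$.
3. Take the first candidate with $m(p)\ge\tau-1$, and call its price $\hat p$. If there is none, hire nobody.
4. Call client $i$ *cleared* if the first candidate with $m_{-i}(p)\ge\tau-2$ exists and also satisfies $m_{-i}(p)\ge\tau-1$.
5. Run Algorithm 1 on all reports, with $w_i=\hat p/e$ and an independent exponential $\xi$ of mean $1$.
6. Cleared clients receive their fractions and pay their fees. All other clients get no work and no payment.

With equal capacities, the best team for a task consists of its cheapest clients, and the score is concave in $y$. The scheme thus needs only sorting and $O(KN^2)$ one-dimensional concave maximizations.

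### C. Performance Analysis

**Theorem 2 (Constant Competitive Ratio).** *TNP is truthful, and all its payments are nonnegative. With $\kappa=(1-e^{-\delta})/\delta$, its expected total fee is at least*
$$\beta h+\frac{1-\beta}{e}\Big(\kappa^2(F-3h)-\frac{2h}{\delta^2}\Big). \tag{3}$$
*Consequently, the following hold for all $N$, $K$, revenue functions and costs.*

*(a) With $\delta=1$ and $\beta=6/11$, the expected fee is at least $F/15$. TNP is then $15$-competitive for equal capacities and $30(1+\ln\Lambda)$-competitive in general.*

*(b) With equal capacities and $\beta=0$, if $h\le\delta^3\,\mathrm{OPT}$, then $\mathbb E[u_0]\ge(1-6\delta)\,\mathrm{OPT}/e$.*

*Proof sketch:* A cleared client faces a price that it cannot change, so Theorem 1 applies to it. All clients are cleared unless a leading candidate lies just above the graph of $m$. That strip has area at most $2h$, which bounds the expected loss. See Appendix C.

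The proof uses only that feasibility survives the removal of clients. It therefore applies well beyond task assignment.

**Corollary 1 (General Environments).** *Take any finite set of outcomes and any family of feasible pairs $(o,S)$ that is closed under shrinking $S$. Bidder $i$ has an arbitrary private value $v_i(o)$ if served under outcome $o$, and value $0$ if not served. Some prior-free mechanism is truthful in expectation, never charges more than the value received, and has expected revenue at least $F/15$.*

Here $F$ is the best revenue from one price paid by at least two winners. The corollary covers excludable public projects and combinatorial auctions with arbitrary valuations. It makes no claim about running time.

If clients know their costs, TNP can be run afresh in each of $T$ rounds. Theorem 2 then holds in every round, however the tasks change. Honest reporting is also an ex post equilibrium of the whole game, because no report affects a later round.

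TNP also accommodates the unknown qualities of [1]. Suppose that:

- The mean quality is $q_{i,t}^k=\langle\boldsymbol x_t^k,\boldsymbol\theta_i\rangle\ge q_{\min}>0$, where contexts and parameters lie in the unit ball of $\mathbb R^d$.
- The server assigns resources and observes each working client's quality with conditionally $\sigma$-subgaussian noise.
- Unit resource costs $c_{i,t}^k$ are private. Costs and contexts are arbitrary but fixed in advance.
- All capacities equal $\bar y$, and each $g_k$ is $\ell$-Lipschitz.

The server computes upper confidence bounds $\hat q_{i,t}^k$, runs TNP on the ratios $c_{i,t}^k/\hat q_{i,t}^k$, and converts each workload $y_i$ into the resource $y_i/\hat q_{i,t}^k$. Its utility $u_{0,t}$ is evaluated at the true mean qualities.

**Theorem 3 (Unknown Service Quality).** *With the parameters of Theorem 2(a), this scheme is truthful within each round, and under honest reports*
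$$\mathbb E\sum_{t=1}^Tu_{0,t}\ \ge\ \frac1{15}\sum_{t=1}^T\mathrm{OPT}_t-O\Big(\frac{\ell\,\bar y\,N(1+\sigma)\,d}{q_{\min}}\sqrt T\,\log(NT)\Big).$$

The proof is in Appendix D. This theorem does not address clients who misreport in order to influence later estimates.

## IV. Lower Bounds

The bounds below hold for $T$-round schemes that are truthful only in expectation. This means that honest clients have nonnegative expected total utility, and that none gains in expectation by behaving throughout as if its costs were different. Tasks and costs are the same in every round.

### A. Sublinear Regret Is Impossible

**Theorem 4.** *Fix $\varepsilon>0$ and let $N$ be large enough. There is a task set with unit capacities and $g_k(Y)=3Y$, together with a family of cost profiles, each having $h\le2$ and $U^*\ge N/e-6$, with the following property. For every $T$ and every scheme that is truthful in expectation, some profile gives the server an expected utility per round of at most*
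$$(1-1/e+\varepsilon)\,U^*.$$

Regret against the oracle of [1] is therefore $\Omega(NT)$, although every client is small. The multiplicative bound also holds for $g_k(Y)=3\ln(1+Y)$ with sufficiently small equal capacities. Together with Theorem 2(b), it places the optimal ratio for large teams between $e/(e-1)$ and $e$.

### B. The Dependence on Capacities Is Tight

**Theorem 5.** *For every $\Lambda\ge1$ and $N\ge\Lambda+1$, there is a task set with capacities in $[1,\Lambda]$ on which no scheme that is truthful in expectation has competitive ratio below $(1+\ln\Lambda)/2$.*

This matches Theorem 2(a) up to a constant factor. Both proofs, given in Appendix E, apply Myerson's argument [18] to the equal-revenue distribution. The first resembles the $1-1/e$ bound for budget-feasible procurement in [19].

## V. Conclusion

A server can select a task and hire a team from unverified, task-dependent costs while losing only a constant factor, however many tasks there are. The key is to charge for influence in workload and for participation in money. Some constant loss is necessary, so truthful task assignment should be measured by a competitive ratio. Three questions remain open: the exact ratio for large teams, whether a constant is possible under Definition 1 with all-or-nothing workloads, and whether the $\sqrt T$ term of Theorem 3 is compatible with truthfulness over the whole horizon.

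## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** A zero prize yields zero utility, so consider an equilibrium with $P>0$. If nobody worked, a client could win $P$ with a tiny workload. If exactly one client worked, it would gain by halving its workload. Hence $n\ge2$ clients work.

Each of them has utility $y_i(P/Y-a_i^k)\ge0$, so $a_i^k\le P/Y$. Give each the workload $Y/n$, which is within the common capacity, and set $\pi=P/Y$. This is a piece-rate plan of value $g_k(Y)-P$. ∎

**Proof of Lemma 2.** Under contract $(k,n,y)$ we have $\sum_iz_i\le n$. Concavity and $g_k(0)=0$ give
$$g_k\Big(y\sum_iz_i\Big)\ge\sum_iz_i\,\frac{g_k(ny)}n .$$
Revenue thus covers the wages, and the server keeps at least the fees.

Now take a piece-rate plan of value $U>0$, and put $\mu=U/Y$. It has $n\ge2$ working clients. Choose any $j\ge2$ of them and any $y\in(0,Y/j]$ within their capacities. Since $g_k(jy)/(jy)\ge g_k(Y)/Y$, contract $(k,j,y)$ gives each of them a margin of at least
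$$y\big(g_k(Y)/Y-\pi\big)=\mu y .$$
Therefore $F\ge\mu jy$. With equal capacities, $j=n$ and $y=Y/n$ give $F\ge U$.

In general, let $b_1\ge\dots\ge b_n$ be the capacities of the working clients, and let $M=\max_{j\ge2}jb_j$. Taking the maximizing $j$ and $y=\min\{b_j,Y/j\}$ gives $F\ge\mu\min\{M,Y\}$. The first client supplies at most $Y/2$, so
$$\frac Y2\le\sum_{j\ge2}b_j=\int_0^{b_2}\big|\{j\ge2:b_j\ge s\}\big|\,ds\le nb_n+\int_{b_n}^{b_2}\frac Ms\,ds\le M(1+\ln\Lambda).$$
Hence $F\ge U/(2(1+\ln\Lambda))$. ∎

## Appendix B: Proof of Theorem 1

All maxima are attained. There are finitely many choices of $k$, $n$ and $S$, and for nonempty $S$ the function $e^W$ is continuous on a compact interval of workloads.

**Proof of (a).** The pair $(o,S\setminus\{i\})$ is feasible and omits $i$. Its score is thus at most $W_{-i}$, and $z_i\le1$.

Fix the reports of the others. For any feasible $(o,S)$ with $i\in S$, neither $z_i$ nor $f_i$ depends on the report of $i$. Evaluate $W$ using the true margins of $i$, and let $W^*\ge W_{-i}$ be its maximum. If such a pair is selected and $v_i(o)>0$, then
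$$z_iv_i(o)-f_i=f_i\Big(\exp\frac{W(o,S)-W_{-i}}{w_i}-1\Big).$$
If $v_i(o)\le0$, the utility is negative. If $i\notin S$, it is zero. No report therefore yields more than
$$f_i\Big(\exp\frac{W^*-W_{-i}}{w_i}-1\Big)\ge0 .$$
An honest report selects a pair of score $W^*$. If its team contains $i$, this bound is attained. Otherwise $W^*=W_{-i}$, so the bound is zero and is again attained.

**Proof of (b).** For each team $S$ that occurs in a feasible pair, put
$$A(S)=\max_{o:\,(o,S)\text{ feasible}}\ \sum_{i\in S}w_i\ln\frac{v_i(o)}{w_i},\qquad w(S)=\sum_{i\in S}w_i .$$
The optimal score is $G(\xi)=\max_S\{A(S)-\xi\,w(S)\}$. This is a maximum of finitely many affine functions. The empty team contributes $0$ and every other team has a negative slope, so $G(\xi)=0$ for all large $\xi$.

Except at finitely many points, the selected team $S_\xi$ satisfies $w(S_\xi)=-G'(\xi)$. The total fee is $e^\xi w(S_\xi)$, so its expectation is
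$$\int_0^\infty e^{\xi}w(S_\xi)\,e^{-\xi}\,d\xi=-\int_0^\infty G'(\xi)\,d\xi=G(0),$$
which is (1).

**Proof of (c).** If $v_i(o)\ge p_i$ and $w_i=p_i/e$, then $w_i\ln(v_i(o)/w_i)\ge p_i/e$. Substitute this into (1). ∎

## Appendix C: Proof of Theorem 2

If $m(p)\ge2$, then two clients have $h_i\ge p$. Hence
$$m(p)\ge2\ \Longrightarrow\ p\le h. \tag{4}$$
A candidate with $m(p)\ge\tau-2$ has $m(p)>1$, so it satisfies $p\le h$ and $\tau\le N+2$. Only finitely many such candidates have $p\tau$ above any given positive number. The first candidates in Steps 3 and 4 therefore exist whenever any candidate qualifies.

**Truthfulness.** In Step 1, client $i$ is offered any contract for the fee $\max_{j\ne i}h_j$, and an honest report makes the best choice for it.

In the other branch, whether $i$ is cleared depends only on the other reports. If it is not cleared, its utility is zero whatever it reports. Suppose it is cleared through the candidate $(p,\tau)$. By (2), for every report of $i$:

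- this candidate has $m(p)\ge m_{-i}(p)\ge\tau-1$;
- every earlier candidate $(p',\tau')$ has $m(p')\le m_{-i}(p')+1<\tau'-1$.

Thus $\hat p=p$ whatever $i$ reports. Client $i$ faces Algorithm 1 with fixed base fees, and Theorem 1(a) applies. Removing uncleared clients in Step 6 changes neither its workload nor its payment.

Every payment covers the reported cost of the assigned work, so payments are nonnegative.

**Expected fee.** Consider Steps 2–6. If $F=0$, the bracket in (3) is nonpositive and there is nothing to prove, so assume $F>0$. Call a candidate *safe* if $m(p)\ge\tau$, and *fragile* if $\tau-2\le m(p)<\tau$. Let $X$ be the largest value of $p\tau$ over safe candidates, or $0$ if there is none. Let $D$ be the sum of $p\tau$ over fragile candidates. We claim that
$$\mathbb E[\text{total fee}\mid\omega_1,\omega_2]\ge\frac{X-D}{e}. \tag{5}$$

Take the first candidate that is safe or fragile. If there is none, or if it is fragile, then $X\le D$ and (5) holds. If it is safe, (2) gives $m_{-i}(p)\ge\tau-1$ for every $i$, while all earlier candidates have $m_{-i}(p')\le m(p')<\tau'-2$. Every client is then cleared, and $\hat p=p$. Theorem 1(c) gives an expected fee of at least $p\,m(p)/e\ge X/e$. This proves (5).

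For a uniform $\omega\in[0,1]$ and any measurable $\phi\ge0$,
$$\mathbb E\sum_{j\in\mathbb Z}\phi\big(e^{\delta(j+\omega)}\big)=\frac1\delta\int_0^\infty\phi(s)\,\frac{ds}s .$$
Applying this in both coordinates, and then using (4), gives
$$\mathbb E[D]=\frac1{\delta^2}\,\mathrm{area}\big\{(p,\tau):\tau>3,\ m(p)<\tau\le m(p)+2\big\}\le\frac{2h}{\delta^2}. \tag{6}$$

Next write $F=p^*n^*$ with $m(p^*)\ge n^*\ge2$. Round $p^*$ and $n^*$ down to their geometric grids, obtaining $\tilde p$ and $\tilde\tau$. These are independ, with means $\kappa p^*$ and $\kappa n^*$. If $\tilde\tau>3$, then $(\tilde p,\tilde\tau)$ is a safe candidate. If $\tilde\tau\le3$, then $\tilde\tau$ is at most the largest grid point not exceeding $3$, whose mean is $3\kappa$. Since $p^*\le h$,
$$\mathbb E[X]\ge\kappa p^*(\kappa n^*-3\kappa)\ge\kappa^2(F-3h). \tag{7}$$
Step 1 collects $h$. Combining this with (5)–(7) proves (3).

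**Proof of (a).** For $\delta=1$ we have $0.3995<\kappa^2<0.4$. With $\beta=6/11$, the coefficient of $F$ in (3) is
$$\frac{5\kappa^2}{11e}>0.0668>\frac1{15}.$$
The coefficient of $h$ is at least $\frac1{11}\big(6-\frac{16}{e}\big)>0$. Lemma 2 now gives both competitive ratios.

**Proof of (b).** Jensen's inequality gives $\kappa\ge e^{-\delta/2}$, so $1-\delta\le\kappa^2\le1$. By Lemma 2, the bracket in (3) is at least
$$(1-\delta-3\delta^3-2\delta)\,\mathrm{OPT}\ge(1-6\delta)\,\mathrm{OPT}. \qquad∎$$

**Proof of Corollary 1.** Run Algorithm 2 on the reported values, serving nobody in Step 1 if all $h_i$ are zero. Serve bidder $i$ with probability $z_i$, and charge $f_i/z_i$ only when it is served. Expected utilities and fees are unchanged. For an honest bidder $z_iv_i(o)\ge f_i$, so the charge is at most its value. ∎

## Appendix D: Proof of Theorem 3

Let $\boldsymbol V_{i,t}$ be the identity plus the sum of $\boldsymbol x\boldsymbol x^\top$ over the contexts on which client $i$ worked before round $t$. Let $\hat{\boldsymbol\theta}_{i,t}$ be the corresponding ridge estimate. Put
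$$\alpha=1+\sigma\sqrt{d\ln(1+T)+2\ln(NT)},$$
$$\hat q_{i,t}^k=\max\Big\{q_{\min},\ \langle\boldsymbol x_t^k,\hat{\boldsymbol\theta}_{i,t}\rangle+\alpha\|\boldsymbol x_t^k\|_{\boldsymbol V_{i,t}^{-1}}\Big\}.$$

We use two consequences of [3, Theorem 2 and Lemma 11]. First, with probability at least $1-1/T$,
$$0\le\hat q_{i,t}^k-q_{i,t}^k\le2\alpha\|\boldsymbol x_t^k\|_{\boldsymbol V_{i,t}^{-1}}\quad\text{for all }i,t,k. \tag{8}$$
Second, over the rounds in which $i$ works, the squared norms $\|\boldsymbol x_t^{k_t}\|^2_{\boldsymbol V_{i,t}^{-1}}$ of the selected contexts sum to at most $2d\ln(1+T)$.

A client given the resource $y_i/\hat q$ incurs exactly the cost $(c/\hat q)\,y_i$. Truthfulness within a round thus follows from Theorem 2.

Let $\hat u_{0,t}$ be the server's utility computed from the nominal workloads $y_i$. Its conditional expectation is at least $1/15$ of the benchmark for the ratios $c/\hat q$. That benchmark is always nonnegative, and under (8) it is at least $\mathrm{OPT}_t$. Since $\mathrm{OPT}_t\le\ell N\bar y$,
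$$\mathbb E\sum_t\hat u_{0,t}\ge\frac1{15}\sum_t\mathrm{OPT}_t-\ell N\bar y .$$

Client $i$ actually supplies $y_iq/\hat q$, so
$$\hat u_{0,t}-u_{0,t}\le\ell\sum_iy_i\Big(1-\frac{q_{i,t}^{k_t}}{\hat q_{i,t}^{k_t}}\Big)^+ .$$
The right side never exceeds $\ell N\bar y$, so failure of (8) contributes at most $\ell N\bar y$ in expectation over all rounds. Under (8), the Cauchy–Schwarz inequality bounds its sum over $t$ by
$$\frac{2\alpha\,\ell\,\bar y\,N}{q_{\min}}\sqrt{2dT\ln(1+T)} .$$
Adding these losses proves the theorem. ∎

## Appendix E: Proofs of Theorems 4 and 5

**Lemma 3.** *Let a client's private parameter $s\in[s_0,s_1]$ satisfy $\Pr[s\ge t]=s_0/t$ on that interval. Suppose that acting as type $s'$ gives expected utility $s\,z(s')-C(s')$, where $z(s')\in[0,1]$. If honesty is optimal and gives nonnegative utility, then $\mathbb E[C(s)]\le s_0$.*

*Proof.* The honest utility satisfies $u(s)\ge u(s')+(s-s')z(s')$. It is therefore convex and Lipschitz, with derivative $z$ almost everywhere. Since $u(s_0)\ge0$,
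$$\mathbb E[u(s)]\ge\int_{s_0}^{s_1}z(t)\,\frac{s_0}t\,dt .$$
The law of $s$ has density $s_0/t^2$ and an atom of mass $s_0/s_1$ at $s_1$. Hence $\mathbb E[s\,z(s)]$ equals the same integral plus $s_0z(s_1)$. Subtracting gives the claim. ∎

In both applications the clients' parameters are independent. The quantities $z$ and $C$ are averaged over the rounds, the scheme's coins and the other clients' parameters.

**Proof of Theorem 4.** Choose $\eta\le\varepsilon/3$ with $1/\eta$ an integer. The tasks are the vectors
$$k\in\{0,\eta,2\eta,\dots,1\}^N\quad\text{with}\quad\sum_ik_i\le N(1-2/e+2\eta).$$
Draw $s_i$ as in Lemma 3 on $[1/e,1]$, so that $\mathbb E[s_i]=2/e$. Set $a_i^k=3-s_i-k_i\ge1$. All margins are at most $2$, so $h\le2$.

*The scheme.* Client $i$ has utility $s_iy_i-C_i$, where $C_i=(3-k_i)y_i-P_i$. The server has utility $\sum_iC_i+\sum_ik_iy_i$. By Lemma 3, its expected utility per round is at most
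$$\frac Ne+N\Big(1-\frac2e+2\eta\Big)=N\Big(1-\frac1e+2\eta\Big). \tag{9}$$

*The oracle.* Suppose all costs on some task are at most $A\le3$, and offer the prize $P=AN^2/(N-1)$. When the others work at capacity, a client's payoff is concave in its own workload. Its derivative at workload $1$ is $P(N-1)/N^2-a_i^k\ge0$. Full work is therefore an equilibrium, and the server receives $3N-P\ge(3-A)N-6$.

The task $k=0$ thus gives $U^*\ge N/e-6$ on every profile. By the law of large numbers, $\sum_i(1-s_i)\le N(1-2/e+\eta)$ with probability tending to $1$. On that event, rounding each $1-s_i$ up to a multiple of $\eta$ gives a task with all costs at most $2$, so $U^*\ge N-6$. Hence $\mathbb E[U^*]\ge(1-o(1))N$.

For large $N$, the bound (9) is less than $(1-1/e+3\eta)\,\mathbb E[U^*]$. Some profile therefore satisfies the stated inequality.

For the logarithmic version, take all capacities equal to $\bar y$ and use $3Y-\frac32Y^2\le3\ln(1+Y)\le3Y$. The bound (9) and the oracle's guarantees scale by $\bar y$. The oracle loses at most a further $\frac32N^2\bar y^2$, which is negligible when $N\bar y\to0$. ∎

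**Proof of Theorem 5.** The tasks are all vectors $k$ whose $N$ entries are powers of two in $[1,\Lambda]$. Set $\bar y_i^k=k_i$ and $g_k(Y)=(\Lambda+1)Y$. Draw $s_i$ as in Lemma 3 on $[1,\Lambda]$, so that $\mathbb E[s_i]=1+\ln\Lambda$, and set
$$a_i^k=\Lambda+1-s_i/k_i\ge1 .$$
Client $i$ has utility $s_i(y_i/k_i)-C_i$, where $C_i=(\Lambda+1)y_i-P_i$ and $y_i/k_i\in[0,1]$. The server's utility is $\sum_iC_i$, whose expectation is at most $N$ by Lemma 3.

For the benchmark, let $k_i$ be the largest power of two not exceeding $s_i$. All costs on this task are at most $\Lambda$. Take $\pi=\Lambda$ and $y_i=k_i$. Since $N-1\ge\Lambda$, no client supplies more than half of the service. This plan has value $\sum_ik_i\ge\frac12\sum_is_i$, so
$$\mathbb E[\mathrm{OPT}]\ge\frac{N(1+\ln\Lambda)}2 .$$
An $\alpha$-competitive scheme must satisfy $\mathbb E[\mathrm{OPT}]/\alpha\le N$, which gives $\alpha\ge(1+\ln\Lambda)/2$. ∎
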